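# A Segment Invariant Approach to the Convergence of Policy Efficient Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed policies let value-based methods solve constrained reinforcement learning problems, but every policy in the mixture has to be stored. The modified minimum norm point (MNP) method of Cai et al. (2021) keeps the mixture small. Their main theorem bounds its error after $t$ oracle calls by $16Q^2/(t+2)$, where $Q$ bounds the norm of the measurement vectors. Existing analyses of MNP separate good steps from bad ones, prove progress in the former, and count the latter. We give a short proof that needs no such separation. It follows the segment that joins the running point to the newest oracle point, and its key step is that two segments in a triangle cross. One inequality then covers every step, however many policies the step deletes. For the same algorithm and under the same assumptions, we obtain the stronger bound $9Q^2/(t+17)$.

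## 1. Introduction

An agent subject to safety or resource constraints may have to randomize among several behaviors. In constrained reinforcement learning (CRL), this can be done by mixing policies returned by an ordinary RL algorithm. The game-theoretic reduction of Miryoosefi et al. (2019) adds a policy to the mixture in every round. Cai et al. (2021) control its size by adapting the MNP method of Wolfe (1976). Each *major cycle* of their method projects the current measurement vector onto the constraint set and adds one policy. *Minor cycles* then move toward the projected point, which we call the *target*, and delete policies along the way.

The deletions make the method hard to analyze. Chakrabarty et al. (2014) bound the progress of major cycles with no minor cycle, give a longer computation for those with exactly one, and bound how often the others occur. Lacoste-Julien & Jaggi (2015) replace that computation by the observation that a cycle with at most one deletion optimizes over the whole current convex hull. They too set the other cycles aside and count them. Progress in every cycle can be enforced by inserting a line search (Betke, 2004; see Dadush et al., 2021, Section 2.1), but this changes the algorithm.

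These arguments all concern a fixed objective. For the moving target, Cai et al. combine a strict decrease theorem, an estimate for cycles with no minor cycle, Theorem 6 of Chakrabarty et al., and a count of bad steps. The imported theorem needs care here. Its proof uses the fact that the new point is never deleted, which is deduced from the iterate being the affine minimizer for the current target. In the modified method, the iterate is only known to be the affine minimizer for the previous target.

**Table 1.** Analyses of MNP in dimension $m$.

| Work | Moving target | Counts bad steps | Error bound |
|---|---|---|---|
| Chakrabarty et al. (2014) | No | Yes | $O(mQ^2/t)$ |
| Lacoste-Julien & Jaggi (2015) | No | Yes | $O(Q^2/t)$ |
| Cai et al. (2021) | Yes | Yes | $16Q^2/(t+2)$ |
| This paper | Yes | No | $9Q^2/(t+17)$ |

We propose a *segment invariant* that treats all major cycles alike. Take a ball around the target that misses the affine hull of the old points. If the segment from the running point to the new point meets this ball, then it still meets the ball after a minor cycle. This removes the classification of steps, the one-deletion estimate, the strict decrease theorem and the counting. The only outside fact we use is the optimality condition for a Euclidean projection.

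To our knowledge, the invariant is new. The line search estimate and the final recursion are standard for conditional gradient (CG) methods (Frank & Wolfe, 1956; Jaggi, 2013). Measuring progress by the distance between successive projections comes from the analysis of alternating projections (see, e.g., Braun et al., 2022).

## 2. Background

Each policy $\pi$ in a candidate set $\Pi$ has a long-term measurement $J(\pi)\in\mathbb R^m$, the expected discounted sum of its measurement vectors. A *mixed policy* $\mu$ is a distribution over policies, with $J(\mu):=\sum_\pi\mu(\pi)J(\pi)$. The achievable measurements form the set $K:=\operatorname{conv}J(\Pi)$. Let $Q:=\max_{\pi\in\Pi}\|J(\pi)\|$. We take $Q>0$, as otherwise every policy is optimal.

Given a nonempty closed convex set $\Omega\subseteq\mathbb R^m$, the aim is to bring $J(\mu)$ as close to $\Omega$ as possible. Define

$$
f(x):=\tfrac12\operatorname{dist}^2(x,\Omega),\qquad f^*:=\inf_K f,\qquad \mathtt{err}(\mu):=f(J(\mu))-f^*.
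$$

We do not assume that $K$ meets $\Omega$, or that $K$ is a polytope.

As in Cai et al., policies are supplied by an oracle. The call $\mathtt{RL\_oracle}(\lambda)$ returns a policy minimizing $\langle\lambda,J(\pi)\rangle$ over $\Pi$, together with its measurement. This measurement also minimizes $\langle\lambda,\cdot\rangle$ over $K$. From now on, we refer to a stored policy by its measurement.

For a nonempty closed convex set $C$, the Euclidean projection satisfies

$$
\langle x-\mathtt{Proj}_C(x),\;c-\mathtt{Proj}_C(x)\rangle\le0\qquad\text{for all }c\in C,\tag{1}
$$

with equality when $C$ is an affine subspace. We write $[a,b]$ for the segment joining $a$ and $b$.

## 3. A Segment Invariant Approach

We first recall the method and its immediate properties. We then state the lemma given by the invariant and the resulting convergence rate.

### 3.1. The Modified MNP Method

Algorithm 1 is Algorithm 2 of Cai et al., with the running point of the inner loop named $z$. The routine $\mathtt{AffineMinimizer}_\omega(S)$ returns the point $y$ of $\operatorname{aff}(S)$ nearest to $\omega$. It also returns coefficients $\alpha$ with $y=\sum_{p\in S}\alpha(p)p$ and $\sum_{p\in S}\alpha(p)=1$. If these coefficients are not unique, our convergence proof allows any choice. A ratio $0/0$ in line 8 is read as $0$.

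**Algorithm 1.** Modified MNP (Cai et al., 2021)

```
Initialize: x_0 = 0, active set S = ∅
 1: for t = 1, 2, ... do                              // major cycle
 2:    ω_t ← Proj_Ω(x_{t-1})
 3:    s_t ← RL_oracle(x_{t-1} − ω_t)
 4:    S ← S ∪ {s_t}, with μ(s_t) = 0 if it is new;  z ← x_{t-1}
 5:    loop                                           // minor cycles
 6:       y, α ← AffineMinimizer_{ω_t}(S)
 7:       if α(p) > 0 for all p ∈ S then break
 8:       θ ← min { μ(p) / (μ(p) − α(p)) : α(p) ≤ 0 }
 9:       z ← (1−θ)z + θy;   μ ← (1−θ)μ + θα
10:       S ← { p ∈ S : μ(p) > 0 }
11:    x_t ← y;   μ ← α;   μ_t ← μ;   S_t ← S
```

The first major cycle gives $x_1=s_1$. In later cycles, $\theta\in[0,1]$ keeps $\mu$ a probability vector with mean $z$. At the start of each pass through the inner loop, every active point except possibly $s_t$ has positive weight. A pass that does not break deletes a point, so the loop ends. On exit, $x_t=J(\mu_t)$ is the projection of $\omega_t$ onto $\operatorname{aff}(S_t)$.

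We measure progress by

$$
e_t:=\tfrac12\|x_t-\omega_t\|^2-f^*.
$$

Since $x_t\in K$ and $\omega_t\in\Omega$, we have $0\le\mathtt{err}(\mu_t)\le e_t$.

For $t\ge2$, the point $z$ always lies in $\operatorname{aff}(S)$, so $y$ is at least as close to $\omega_t$ as $z$ is. Moving toward $y$ therefore cannot increase the distance to $\omega_t$. Hence $\|x_t-\omega_t\|\le\|x_{t-1}-\omega_t\|=\operatorname{dist}(x_{t-1},\Omega)$, and

$$
0\le e_t\le\mathtt{err}(\mu_{t-1})\le e_{t-1}\qquad(t\ge2).\tag{2}
$$

### 3.2. Segment Invariant and Theoretical Analysis

A CG step would choose a point of $[x_{t-1},s_t]$. The following lemma compares every such point with the output of the minor cycles.

**Lemma 3.1 (Segment Lemma).** *For every $t\ge2$ and every $u\in[x_{t-1},s_t]$,*

$$
\|u-\omega_t\|\ \ge\ \min\big\{\|x_t-\omega_t\|,\ \operatorname{dist}(\omega_t,\operatorname{aff}(S_{t-1}))\big\}.
$$

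The proof is in Appendix A.1. When $\Omega=\{\omega\}$, the second term in the minimum equals $\|x_{t-1}-\omega\|$, which is at least the first. So every major cycle of Wolfe's original method does at least as well as an exact CG line search.

For a general $\Omega$, the second term can be the smaller one. However, it can fall below $\|x_{t-1}-\omega_t\|$ only because the target has moved, and moving the target has already decreased the distance. The difference $e_{t-1}-e_t$ records both kinds of progress, which leads to the main theorem.

**Theorem 3.2 (Convergence Rate).** *For every $t\ge1$, the mixed policy $\mu_t$ of Algorithm 1 satisfies*

$$
\mathtt{err}(\mu_t)\ \le\ \frac{9Q^2}{t+17}\ \le\ \frac{16Q^2}{t+2}.
$$

This contains Theorem 4.3 of Cai et al. The proof, in Appendix A.2, shows that $e_{t-1}-e_t\ge e_t^2/(8Q^2)$ for every $t\ge2$ and then takes reciprocals.

For completeness, we also record the policy efficiency statements of Cai et al., with essentially their arguments. We make explicit two implementation conventions for the memory bound. Theorem 3.2 needs neither.

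**Proposition 3.3 (Policy Efficiency).** *Suppose that $\mathtt{AffineMinimizer}$ returns coefficients with affinely independent support, and that the method stops once a major cycle produces $x_t\in\Omega$. Then it never stores more than $m+1$ policies. For deterministic candidate policies, some feasible problems require $m+1$ policies.*

The proof is in Appendix A.3.

## 4. Conclusions

We have proved the convergence theorem for the modified MNP method, with a smaller constant, from one invariant of its minor cycles. The argument does not depend on how many policies a major cycle deletes. It also covers the cases in which the newest policy is deleted or the active set is affinely dependent. For a fixed target, it shows that Wolfe's method matches the CG line search in every major cycle without performing one.

# Appendix

## A. Proofs of the Main Results

Within major cycle $t$, we write $x:=x_{t-1}$, $\omega:=\omega_t$ and $s:=s_t$.

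### A.1. Proof of Lemma 3.1

Let $B$ be the closed ball with center $\omega$ and radius $\|u-\omega\|$, and let $L:=\operatorname{aff}(S_{t-1})$. The lemma then takes the following form.

**Lemma 3.1 (restated).** *If a closed ball $B$ centered at $\omega$ meets $[x,s]$ and misses $L$, then $x_t\in B$.*

*Proof.* We show that at the start of every pass through the inner loop,

$$
s\in S\quad\text{and}\quad[z,s]\text{ meets }B.\tag{$*$}
$$

This holds at the first pass, where $z=x$. Suppose it holds at some pass, and choose $b=(1-\eta)z+\eta s\in B$ with $\eta\in[0,1]$. Since $b\in\operatorname{conv}(S)$, the affine minimizer $y$ also lies in $B$, and so $[b,y]\subseteq B$. If the loop breaks, then $x_t=y\in B$ and we are done. Otherwise, we check both parts of $(*)$ for the next pass.

*The point $s$ stays active.* Both $b$ and $y$ are affine combinations of $S_{t-1}\cup\{s\}$, and the coefficient of $s$ in $b$ is nonnegative. If $\alpha(s)\le0$, this coefficient would vanish somewhere on $[b,y]$, giving a point of $B\cap L$. Hence $\alpha(s)>0$. The minimum in line 8 therefore ranges only over points of positive weight, so $\theta>0$. The new weight of $s$ is at least $\theta\alpha(s)>0$.

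*The segment still meets $B$.* The new running point is $z'=(1-\theta)z+\theta y$. In the triangle with vertices $z,s,y$, the segment $[z',s]$ crosses $[b,y]\subseteq B$. This is Pasch's classical crossing property. Explicitly,

$$
(1-\eta)\,z'+\eta(1-\theta)\,s=(1-\theta)\,b+\theta(1-\eta)\,y,
$$

and the coefficients on each side are nonnegative with sum $1-\eta\theta$. Dividing by this sum gives a common point of the two segments. If the sum is zero, then $z'=y\in B$ already. ∎

### A.2. Proof of Theorem 3.2

**Theorem 3.2 (restated).** *For every $t\ge1$, we have $\mathtt{err}(\mu_t)\le e_t\le9Q^2/(t+17)$.*

*Proof.* Put $F(v):=\frac12\|v-\omega\|^2-f^*$ and $h:=F(x)=f(x)-f^*$. Note that $F(x_t)=e_t$.

*The CG estimate.* Let $v\in K$ and $w\in\Omega$. Expanding the square around $x-\omega$, and then using the choice of $s$ and (1), gives

$$
\tfrac12\|v-w\|^2\ \ge\ f(x)+\langle x-\omega,v-x\rangle-\langle x-\omega,w-\omega\rangle\ \ge\ f(x)+\langle x-\omega,s-x\rangle.
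$$

Taking the infimum over $v$ and $w$ yields $\langle x-\omega,s-x\rangle\le-h$. Thus, for $\eta\in[0,1]$,

$$
F\big(x+\eta(s-x)\big)\le(1-\eta)h+\tfrac12\eta^2\|s-x\|^2.
$$

For $t=1$, we have $x=0$ and $x_1=s$, so $\eta=1$ gives $e_1\le Q^2/2$.

Now let $t\ge2$. By (2), we have $0\le e_t\le h\le e_{t-1}\le Q^2/2$. Since $\|s-x\|\le2Q$, the choice $\eta=h/(4Q^2)$ gives a point $u\in[x,s]$ with

$$
F(u)\le h-\frac{h^2}{8Q^2}.\tag{3}
$$

*Progress in every cycle.* Let $n:=x-\omega_{t-1}$. For every $v\in\operatorname{aff}(S_{t-1})$,

$$
\tfrac12\|v-\omega\|^2+\tfrac12\|n\|^2\ \ge\ \langle v-\omega,n\rangle\ =\ \langle x-\omega,n\rangle\ \ge\ \|x-\omega\|^2.
$$

The equality is (1) for the projection $x$ of $\omega_{t-1}$ onto $\operatorname{aff}(S_{t-1})$. The last inequality is (1) for the projection $\omega$ of $x$ onto $\Omega$, with $c=\omega_{t-1}$. Subtracting $2f^*$ gives $F(v)\ge2h-e_{t-1}$.

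Lemma 3.1 now yields $F(u)\ge\min\{e_t,\ 2h-e_{t-1}\}$. Combining this with (3) and $e_t\le h\le e_{t-1}$, we obtain

$$
\frac{e_t^2}{8Q^2}\ \le\ \frac{h^2}{8Q^2}\ \le\ \max\{h-e_t,\ e_{t-1}-h\}\ \le\ e_{t-1}-e_t.\tag{4}
$$

*The rate.* If $e_t=0$, there is nothing to prove. Otherwise $e_1,\dots,e_t$ are all positive. For $2\le k\le t$, inequality (4) at step $k$ gives

$$
\frac1{e_{k-1}}\ \le\ \frac1{e_k+e_k^2/(8Q^2)}\ =\ \frac1{e_k}-\frac1{8Q^2+e_k}\ \le\ \frac1{e_k}-\frac1{9Q^2}.
$$

Summing over $k$ and using $e_1\le Q^2/2$, we conclude that

$$
\frac1{e_t}\ \ge\ \frac2{Q^2}+\frac{t-1}{9Q^2}\ =\ \frac{t+17}{9Q^2}.\qquad∎
$$

### A.3. Proof of Proposition 3.3

*Proof.* All coefficients are positive when the inner loop breaks, so $S_t$ is affinely independent and $|S_t|\le m+1$. If $|S_t|=m+1$, then $\operatorname{aff}(S_t)=\mathbb R^m$, so $x_t=\omega_t\in\Omega$ and the method stops. Every major cycle therefore starts with at most $m$ policies, and it adds at most one.

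For the lower bound, take one state and $m+1$ actions with affinely independent measurement vectors. The long-term measurements of the $m+1$ deterministic policies are then the vertices of a simplex. Let $\Omega$ consist of its centroid. By uniqueness of barycentric coordinates, the only feasible mixture gives weight $1/(m+1)$ to each of these policies. ∎
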